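# On a polynomially computable bound which dominates the surrogate dual with any fixed number of constraints for convex maximization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the maximization of a convex function over a polytope, the surrogate dual with one aggregated constraint coincides with the concavity cut bound when all γ-extensions are finite. We study the case of $K$ aggregated constraints. Already for $K=2$, both the surrogate dual and the natural counterpart of the concavity cut bound are NP-hard to compute. We show that there is nevertheless a valid bound which is at least as strong as the surrogate dual and requires no search for multipliers. For each fixed $K$, given a first-order oracle and a Lipschitz constant, it yields an upper bound exceeding the surrogate dual by at most $\varepsilon$, in time polynomial in the input size and in $\log(1/\varepsilon)$. The degree of the polynomial is linear in $K$, as it must be for any deterministic oracle algorithm. When the level sets are bounded, a version of the new bound lies between the two hard ones. Finally, we prove that with unbounded γ-extensions one surrogate constraint can do the work of $\Theta(2^n/\sqrt n)$ cones tested by concavity cuts, and never of more.

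KEYWORDS: convex maximization, concavity cut, surrogate dual, outer approximation, barycentric coordinates.

## 1 Introduction

A surrogate relaxation replaces the constraints of a problem by a few nonnegative combinations of them. We consider such relaxations for the problem

$$f^*=\max\{f(x):x\in P\},\qquad P=\{x\in\mathbb R^n: Ax\le b,\ x\ge 0\}, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex, $A\in\mathbb R^{m\times n}$, $b\ge0$, and $P$ is a polytope different from $\{0\}$. For a nonnegative $K\times m$ matrix $U$, let

$$S(U)=\sup\{f(x): UAx\le Ub,\ x\ge0\},\qquad S_K=\inf_{U\ge0}S(U). \tag{2}$$

The value $S_K$ is the *surrogate dual with $K$ constraints*. Clearly $S_1\ge S_2\ge\dots\ge S_m=f^*$.

The case $K=1$ is well understood. Building on Bricker [3], Locatelli and Schoen [8] proved that, if all γ-extensions are finite, checking $S_1\le\gamma$ is a linear feasibility problem whose dual is Tuy's concavity cut test [14]. They also showed that $S_1$ can be strictly better than the concavity cut bound when some γ-extension is infinite.

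For $K\ge2$ the picture changes. Relaxations with several surrogate constraints go back to Glover [4]. Müller et al. [10] study them for mixed-integer nonlinear programs, observe that quasiconvexity in the multipliers is lost, and search for multipliers by a Benders-type method. We know of no earlier polynomial method which gives, for problem (1), a bound as strong as $S_2$.

Our main result provides such a method for every fixed $K$. Given rational data, a first-order oracle and a Lipschitz constant for $f$, one can compute a number $\bar f$ with

$$f^*\le \bar f\le S_K+\varepsilon$$

in time polynomial in $(m+n)^K$, the input size and $\log(1/\varepsilon)$ (Theorem 5). This holds although $S_2$ itself is NP-hard to approximate within a factor smaller than $6/5$ (Theorem 2).

The orthant plays no special role. Within a prescribed box, the same number matches *every* polytope with $n+K+1$ facets which contains $P$. Hence it matches every outer approximation which starts from a simplex and adds $K$ cuts, however the simplex and the cuts are chosen.

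Two ingredients are classical: the rational barycentric coordinates of Wachspress and Warren [15, 16, 17], and products of slack functions, as used by Handelman [6] and in the reformulation-linearization technique [12]. The bound of order one defined below is essentially the one given by affine decision rules (see [11]). Polynomial decision rules [2] correspond to our construction without a denominator. We will see that these do not suffice (see also [1] for the special role of products of simplices).

The closest work is that of Tawarmalani [13]. He obtains finite hierarchies for a class containing (1) from rational barycentric coordinates of explicitly given polyhedra, so finite convergence by such means is not new. Here the enclosing polytope is *unknown*. Our observation is that the barycentric identities of all admissible polytopes, once expanded in the slacks of $P$, lie in a single convex set of moderate dimension.

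Sections 2 and 3 show that the two bounds compared in [8] become hard for $K=2$. Section 4 defines the new bound and relates it to them. Section 5 deals with its computation, and Section 6 with unbounded γ-extensions.

## 2 γ-extensions over faces of the orthant

We first recall the concavity cut test (see [7]). Take a cone in the nonnegative orthant with vertex $x_0\in P$ and linearly independent generators $d_1,\dots,d_n$. For $\gamma>f(x_0)$, its γ-extensions are given by

$$s_j=\sup\{\lambda: f(x_0+\lambda d_j)\le\gamma\}\in(0,+\infty].$$

The cone *passes the test at level* $\gamma$ if

$$\lambda\ge0,\quad x_0+\sum_j\lambda_jd_j\in P\quad\Longrightarrow\quad\sum_{j:\,s_j<\infty}\frac{\lambda_j}{s_j}\le1. \tag{3}$$

For the orthant itself, the test uses the values of $f$ along the axes. The relaxation (2) has vertices with up to $K$ nonzero components, so the natural counterpart of the test uses the $K$-dimensional faces of the orthant. Let

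$$E_K=\inf\big\{\gamma:\ P\subseteq \operatorname{conv}\{y\ge0:\ f(y)\le\gamma,\ y\text{ has at most }K\text{ nonzero components}\}\big\}.$$

Then $f^*\le E_K$. The value $E_1$ is the concavity cut bound, that is, the infimum of the levels at which the orthant passes the test.

**Theorem 1** *Computing $E_2$ is NP-hard, even if $f$ is a norm given by a linear program.*

*Proof.* Take a graph on $\{1,\dots,n\}$ with no isolated node, and a positive integer $\kappa\le n$. Let $P=\{0\le x\le 1,\ \sum_jx_j\le\kappa\}$ and

$$f(x)=\min\Big\{\sum_e t_e:\ t\ge0,\ \sum_{e\ni j}t_e\ge|x_j|\ \ \forall j\Big\},$$

where $e$ runs over the edges.

Let $x\ge0$, $x\ne0$, let $t$ be optimal, and put $c_j=\sum_{e\ni j}t_e$. If $t_e>0$, let $y^e$ have components $f(x)x_j/c_j$ for $j\in e$, and zero elsewhere. Then $f(y^e)\le f(x)$, and $x$ is the convex combination of the points $y^e$ with weights $t_e/f(x)$. Hence $E_2=f^*$.

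By duality, for $x\ge0$,

$$f(x)=\max\{\theta^Tx:\ \theta\ge0,\ \theta_i+\theta_j\le1\text{ for every edge }ij\}.$$

The vertices of $P$ are binary, and every feasible $\theta$ satisfies $\theta\le1$. Thus $f^*=\kappa$ if and only if the graph has an independent set of size $\kappa$. □

## 3 The surrogate dual with two constraints

The other bound is hard for a different reason: choosing the multipliers involves a partition of the variables.

**Theorem 2** *It is NP-hard to distinguish between $S_2\le5/2$ and $S_2\ge3$, even if $f$ is the maximum norm.*

*Proof.* It is NP-complete to decide whether the nodes of a 3-uniform hypergraph can be split into two classes, neither of which contains an edge [9]. Introduce a variable $x_j\geq0$ for each node and a variable $t_e\geq0$ for each edge, subject to

$$x_j-2\sum_{e\ni j}t_e\le0\quad\forall j,\qquad \sum_et_e\le\tfrac12 .$$

Write $z=(x,t)$ and let $f(z)=\|z\|_\infty$.

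Suppose that $V_1,V_2$ is a valid splitting. Adding the rows of the nodes in $V_i$ to five times the last row gives

$$\sum_{j\in V_i}x_j+\sum_e\big(5-2|e\cap V_i|\big)t_e\le\tfrac52,\qquad i=1,2.$$

Every displayed coefficient is at least 1, so $S_2\le5/2$.

Conversely, suppose that two surrogate constraints $a^Tz\le\beta$ and $a'^Tz\le\beta'$ give a bound smaller than 3. Consider the planar cone

$$\Lambda=\{(\lambda,\lambda')\ge0:\ \lambda a+\lambda'a'\ge0\}.$$

The maximum of $x_j$ over the relaxation is smaller than 3. By linear programming duality, the linear function

$$3(\lambda a+\lambda'a')_j-(\lambda\beta+\lambda'\beta')$$

is therefore positive somewhere on $\Lambda$. It must be positive at one of the two, possibly equal, generators of $\Lambda$.

These generators give inequalities $c^Tz\le d$ and $c'^Tz\le d'$ which are valid for $P$, with $c,c'\ge0$. Every node $j$ satisfies $3c_j>d$ or $3c'_j>d'$. Put $j$ in the first class if $3c_j>d$, and in the second otherwise.

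If an edge $e$ were contained in one class, the corresponding inequality would be violated by the point with $x_j=1$ for $j\in e$, $t_e=1/2$, and all other components zero. This point is feasible, so the splitting is valid. □

## 4 A bound between the concavity cut and the surrogate dual

Consider the slack functions $x_1,\dots,x_n$ and $(b-Ax)_1,\dots,(b-Ax)_m$. Discard those which vanish on all of $P$, and scale the others so that their maximum over $P$ is 1. Call the resulting functions $\ell_1,\dots,\ell_r$, where $r\le m+n$. We will use the following fact.

**(F)** *An affine function which is nonnegative on $P$ coincides on $P$ with a nonnegative linear combination of $\ell_1,\dots,\ell_r$.*

Indeed, by linear programming duality, $g-\min_Pg$ is such a combination for every affine $g$. Applying this to $h$ and $-h$, with $h$ not constant on $P$, and adding shows that positive constants are such combinations too.

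Let $\mathcal M_K$ be the set of the vectors $\alpha\in\mathbb Z^r_+$ with $\sum_i\alpha_i=K$, and write $\ell^\alpha=\prod_i\ell_i^{\alpha_i}$. A *certificate of order $K$* is a family of weights $w_\alpha\geq 0$ and vectors $y_\alpha\in\mathbb R^n$, $\alpha\in\mathcal M_K$, such that

$$\sum_\alpha w_\alpha=1,\qquad \sum_\alpha w_\alpha\,\ell^\alpha(x)\,(y_\alpha-x)=0\quad\forall x\in P. \tag{4}$$

Its *points* are the vectors $y_\alpha$ with $w_\alpha>0$. Its *value* is the maximum of $f$ over its points. The certificate is *sparse* if $y_\alpha\ge0$, and the $j$-th component of $y_\alpha$ vanishes unless the slack $x_j$ is one of the factors of $\ell^\alpha$.

We denote by $W_K$ the infimum of the values of the certificates of order $K$, and by $W_K^+$ the same infimum over the sparse ones.

Every $\ell_i$ is positive on the relative interior of $P$. There, (4) reads

$$x=\sum_\alpha\frac{w_\alpha\ell^\alpha(x)}{q(x)}\,y_\alpha,\qquad q(x)=\sum_\alpha w_\alpha\ell^\alpha(x)>0. \tag{5}$$

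So $P$ lies in the convex hull of the points of any certificate. This gives

$$f^*\le W_K\le W_K^+,\qquad E_K\le W_K^+. \tag{6}$$

Moreover, (4) is a linear system in the unknowns $w_\alpha$ and $z_\alpha=w_\alpha y_\alpha$.

To construct certificates we need the Wachspress-Warren identity [15, 16, 17]. We include a short proof, which follows the usual interpretation of the identity through the polar polytope.

**Lemma 1** *Let $Q=\{x: g_j(x)\ge0,\ j=1,\dots,N\}$ be a polytope with nonempty interior, where the functions $g_j$ are affine. Assume that the set $B(v)$ of the constraints active at each vertex $v$ has exactly $n$ elements. Put*

$$c_v=\big|\det(\nabla g_j)_{j\in B(v)}\big|,\qquad p_v(x)=c_v\prod_{j\notin B(v)}g_j(x).$$

*Then $\sum_vp_v(x)(v-x)=0$ for every $x\in\mathbb R^n$.*

*Proof.* Fix $x$ in the interior of $Q$, and let $\varphi(\theta)=\max_{y\in Q}\theta^T(y-x)$. The function $e^{-\varphi}$ is Lipschitz and decays exponentially. Hence the integral of its gradient over $\mathbb R^n$ is zero.

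The normal cone at $v$ consists of the vectors $\theta=-\sum_{j\in B(v)}t_j\nabla g_j$ with $t\ge0$. On this cone,

$$\varphi(\theta)=\theta^T(v-x)=\sum_{j\in B(v)}t_jg_j(x).$$

Therefore $\nabla\varphi=v-x$ in its interior, and the integral of $e^{-\varphi}$ over it is $c_v/\prod_{j\in B(v)}g_j(x)$. The normal cones cover $\mathbb R^n$ and overlap in sets of measure zero, so

$$\sum_v\frac{c_v}{\prod_{j\in B(v)}g_j(x)}\,(v-x)=0.$$

Multiply by $\prod_{j=1}^Ng_j(x)$. The resulting polynomial identity holds on an open set, and hence everywhere. □

The degree of $p_v$ is at most $N-n$, however large the dimension is. This leads to the central result.

**Theorem 3** *Let $Q=\{x:g_j(x)\ge0,\ j=1,\dots,n+K\}$ be any polytope containing $P$. For every $\delta>0$ there is a certificate of order $K$ whose points are within distance $\delta$ of $Q$. If $g_j(x)=x_j$ for $j\le n$, the certificate can be chosen sparse.*

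*Consequently $W_K\le\max_Qf$, and in the second case $W_K^+\le\max_Qf$.*

*Proof.* Add small generic positive constants to the functions $g_j$. In the second case, do so only for $j>n$. The new polytope contains $P$, has nonempty interior, and is within distance $\delta$ of $Q$.

It also satisfies the assumption of Lemma 1. Indeed, if $n+1$ constraints were active at one point, their gradients would be linearly dependent. The dependence would involve a perturbed constraint, and would impose a nontrivial affine equation on the added constants. From now on $Q$ and $g_j$ denote the perturbed objects.

By (F), each $g_j$ coincides on $P$ with a nonnegative combination of $\ell_1,\dots,\ell_r$. Since $p_v$ has exactly $K$ affine factors, expanding the product gives

$$p_v(x)=\sum_{\alpha\in\mathcal M_K}c_{v\alpha}\,\ell^\alpha(x)\quad\forall x\in P,\qquad c_{v\alpha}\ge0.$$

Set $w_\alpha=\sum_vc_{v\alpha}$. If $w_\alpha>0$, set $y_\alpha=\sum_vc_{v\alpha}v/w_\alpha$, which belongs to $Q$. Otherwise set $y_\alpha=0$. By Lemma 1, for $x\in P$,

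$$\sum_\alpha w_\alpha\ell^\alpha(x)(y_\alpha-x)=\sum_vp_v(x)(v-x)=0.$$

The weights are not all zero. To see this, take $x\in P$ and a vertex $v$ of the smallest face of $Q$ containing $x$. Every constraint active at $x$ is active at $v$, so $p_v(x)>0$. After normalizing the weights we have a certificate.

In the second case, represent $g_j=x_j$, $j\le n$, as a multiple of its own slack, or as zero if it vanishes on $P$. If $v_j>0$, then $x_j$ is a factor of $p_v$. Hence $c_{v\alpha}>0$ only if the slack $x_j$ is a factor of $\ell^\alpha$, and the certificate is sparse.

The last assertions follow from the continuity of $f$ by letting $\delta\to0$. □

**Theorem 4** *For every problem (1) and every $K$,*

$$f^*\le W_{K+1}\le W^+_{K+1}\le S_K,$$

*and $W_m^+=f^*$. If the level sets $\{x\ge0:f(x)\le\gamma\}$ are all bounded, then*

$$E_K\le W_K^+\le S_K. \tag{7}$$

*Proof.* Let $\rho=\max_P\sum_jx_j$. For any $U\geq 0$, the set

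$$Q(U)=\Big\{x\ge0:\ UAx\le Ub,\ \sum_jx_j\le\rho\Big\} \tag{8}$$

is a polytope containing $P$, defined by $n+K+1$ inequalities. Theorem 3 gives $W^+_{K+1}\le S(U)$. Taking $Q=P$ in the same theorem gives $W_m^+\le f^*$.

If the level sets are bounded and $S(U)<\infty$, the feasible region of (2) is itself a polytope, and Theorem 3 gives $W_K^+\le S(U)$. The remaining inequalities are in (6). □

For $K=1$, the three terms of (7) are equal by [8]. For $K=2$, the outer terms are NP-hard to compute, even for norms given by linear programs.

For such norms, however, deciding whether $W_K^+\le\gamma$ is a linear feasibility problem of polynomial size when $K$ is fixed. It consists of (4), the sparsity conditions, and the homogenized description of the level set applied to each pair $(w_\alpha,z_\alpha)$. Since the level sets are compact, $w_\alpha=0$ forces $z_\alpha=0$, and a finite infimum $W_K^+$ is attained.

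### Two examples

The first example shows that the new bound can be exact when the surrogate dual is not. Let $P=[0,1]^n$ and $f(x)=\sum_j|2x_j-1|$, so that $f^*=n$. Let $c$ be the center of the cube. Assign the point $c+\frac n2e_j$ to the slack $x_j$ and the point $c-\frac n2e_j$ to the slack $1-x_j$, with equal weights. Then (4) holds, and so $W_1=n$.

On the other hand, scale the nonzero rows of $U$ so that each sums to 1. Some column $j$ then has all its entries at most $K/n$, and $(n/K)e_j$ is feasible in (2). Thus $S_K\ge n+2(n/K-1)>n$ for every $K<n$.

The second example shows that the denominator in (5) is essential. Take the trapezoid which appears in [8],

$$P=\{x\ge0:\ x_1-x_2\le1,\ x_2\le1\},$$

and let $f$ be the distance from $P$. Then $W_2=S_2=0$. We claim that, for every order, the values of the certificates with $q$ constant are bounded away from zero.

Otherwise, by compactness, one such certificate has all its points in $P$. Writing these points as convex combinations of vertices gives polynomials $\lambda_v$, nonnegative on $P$, with $\sum_v\lambda_v=1$ and $\sum_v\lambda_v(x)v=x$. Each $\lambda_v$ vanishes on the edges which do not contain $v$, and hence on the lines through them. Therefore both $\lambda_{(2,1)}$ and $\lambda_{(0,1)}$ vanish at $(0,-1)$. But their sum is the polynomial $x_2$, a contradiction.

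## 5 Computing the bound

For a general convex function some care is needed, since $q$ may vanish on the boundary of $P$.

Assume that $A$ and $b$ are rational. Let $R\ge1+\max_P\sum_jx_j$, $L>0$ and $\varepsilon>0$ be rational, and put $D=[-R,R]^n$. We assume that $f$ is $L$-Lipschitz on $D$ in the maximum norm. We also assume that an oracle returns, at any rational point of $D$, the value of $f$ and a subgradient of $\ell_1$-norm at most $L$. Running times refer to the oracle model of [5].

**Theorem 5** *Under these assumptions, one can compute a number $\bar f$ such that*

$$f^*\le\bar f\le S_K+\varepsilon$$

*in time polynomial in $(m+n)^K$ and in the encoding length of $A,b,R,L,\varepsilon$. Moreover, $\bar f\le\max_Qf+\varepsilon$ for every polytope $Q$ which contains $P$, lies in the interior of $D$, and is defined by at most $n+K+1$ inequalities.*

*Proof.* We may assume $f(0)=0$, so that $|f|\le LR$ on $D$. Put $k=K+1$. Let $Z$ be the set of the pairs $(w,z)$, indexed by $\mathcal M_k$, which satisfy

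$$w\ge0,\quad \sum_\alpha w_\alpha=1,\quad \|z_\alpha\|_\infty\le Rw_\alpha,\quad \sum_\alpha\ell^\alpha(x)(z_\alpha-w_\alpha x)=0\ \ \forall x\in P.$$

The last condition becomes a system of linear equations by parametrizing the affine hull of $P$ and comparing coefficients. So $Z$ is a rational polytope whose description has size polynomial in $(m+n)^K$ and in the input size. It represents the certificates of order $k$ with points in $D$. By Theorem 3 applied to (8), it is not empty.

For a level $\gamma\in[-LR,LR]$, define on $Z$ the function

$$F_\gamma(w,z)=\sum_{\alpha:\,w_\alpha>0}w_\alpha\max\{f(z_\alpha/w_\alpha)-\gamma,\ 0\}.$$

It is a sum of perspective functions, and hence convex. Its values and bounded subgradients are obtained from the oracle. Let

$$\delta=\min\Big\{1,\frac{\varepsilon}{8LR}\Big\},\qquad \eta=\frac\varepsilon4\Big(\frac\delta r\Big)^k.$$

The ellipsoid method [5] finds a point of $Z$ which minimizes $F_\gamma$ within $\eta$, in time polynomial in the encoding length of these data. We *accept* $\gamma$ if the value found is at most $\eta$. If $\gamma$ is rejected, the minimum is positive, so no certificate in $Z$ has value at most $\gamma$.

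We claim that $f^*\le\gamma+\varepsilon/2$ when $\gamma$ is accepted. Let $\bar x$ be the average of $r$ points of $P$ which maximize $\ell_1,\dots,\ell_r$ respectively. Then $\ell_i(\bar x)\ge1/r$ for all $i$. For $x\in P$, put $x'=(1-\delta)x+\delta\bar x$. We have

$$(\delta/r)^k\le\ell^\alpha(x')\le1\quad\forall\alpha,\qquad q(x')\ge(\delta/r)^k.$$

By (5) and convexity,

$$f(x')-\gamma\le\frac{F_\gamma(w,z)}{q(x')}\le\frac\varepsilon4 .$$

Also $f(x)\le f(x')+2LR\delta\le f(x')+\varepsilon/4$, which proves the claim.

Now apply bisection, starting from $\gamma_-=-LR$ and $\gamma_+=LR$. An accepted midpoint replaces $\gamma_+$ and a rejected one replaces $\gamma_-$. Throughout, $f^*\le\gamma_++\varepsilon/2$, and every certificate in $Z$ has value at least $\gamma_-$. Stop when $\gamma_+-\gamma_-\le\varepsilon/2$, and return $\bar f=\gamma_++\varepsilon/2$.

Then $f^*\le\bar f$, and $\bar f-\varepsilon$ is at most the value of every certificate in $Z$. Theorem 3 gives the assertion about $Q$, after adding trivial inequalities if necessary. Applying that assertion to the polytopes (8) gives $\bar f\le S_K+\varepsilon$. □

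The exponent must grow linearly with $K$, even when the best multipliers are known.

**Theorem 6** *Let $K$ divide $n$, and let $P$ be the product of $K$ standard simplices of dimension $n/K$, so that $m=K$. Let $\varepsilon<1/(3\sqrt n)$. Suppose that a deterministic algorithm with a first-order oracle returns a number in $[f^*,S_K+\varepsilon]$ for every convex $f$ which is 1-Lipschitz in the Euclidean norm. Then it makes at least $(1+n/K)^K$ oracle calls in the worst case.*

*Proof.* Here $S_K=f^*$. Let $f_0$ be the Euclidean distance from $P$. For each of the $(1+n/K)^K$ vertices $v$ of $P$, let $f_v=\max\{f_0,h_v\}$, where

$$h_v(x)=\frac1{\sqrt n}\Big(\frac13-\sum_{j:\,v_j=0}x_j-\sum_{j:\,v_j=1}(1-x_j)\Big).$$

Let $x'$ be the projection onto $P$ of a point $x$. If $h_v(x')<0$, then $h_v(x)<f_0(x)$, so $f_v$ and $f_0$ agree near $x$. Furthermore, $h_v(x')\ge0$ means $\|x'-v\|_1\le1/3$, which holds for at most one vertex.

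If the algorithm makes fewer than $(1+n/K)^K$ calls on $f_0$, then some $f_v$ admits the same oracle answers. The output is at most $\varepsilon$, whereas $f_v(v)>\varepsilon$. □

## 6 The gain from unbounded γ-extensions

Theorem 4 accounts for the strict dominance found in [8]. An unbounded surrogate relaxation needs one more inequality to become a polytope, so $S_1$ is in general matched only at order two. We now measure how much branching is needed to make up for this difference with concavity cuts.

**Theorem 7** *Let $n\ge2$ and $p=\lfloor n/2\rfloor$.*

*(i) Suppose that $\gamma>f(0)$ and $S(u^T)\le\gamma$ for a single multiplier vector $u\geq0$. Then the orthant can be partitioned into at most $\binom np$ simplicial cones with vertex $0$, each of which passes test (3) at level $\gamma$.*

*(ii) There is a problem (1) with $m=2$ and $S_1=f^*=0$ which has the following property. For $0<\gamma\le1$, any family of cones in the orthant which covers $P$, and whose members all pass test (3) at level $\gamma$, has at least*

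$$\frac1{e\,(1+\gamma)^p}\binom np$$

*members.*

*Proof.* Split the variables into two nonempty groups of sizes $k$ and $k'$, and let $\sigma(x)$ and $\tau(x)$ be their sums over the two groups. The product of simplices

$$\Pi=\{x\ge0:\ \sigma(x)\le1,\ \tau(x)\le1\}$$

has volume $1/(k!\,k'!)$.

Every full-dimensional simplex spanned by vertices of $\Pi$ has volume $1/(k+k')!$, by total unimodularity of the incidence matrix of a bipartite graph. The volume of a simplex is convex in each vertex, so no simplex contained in $\Pi$ has a larger volume.

*(i)* Put $a=A^Tu$ and $\beta=u^Tb\ge0$. Consider a cone with vertex $0$ and generators $d_j\ge0$. If $a^Td_j\le0$, then $s_j=\infty$. Otherwise $s_j\ge\beta/a^Td_j$.

It follows that the cone passes the test whenever $a^Tx$ does not change sign on it. This is immediate if all $a^Td_j\le0$. If all $a^Td_j\ge0$, it follows from the inequality $\sum_j\lambda_ja^Td_j\le\beta$, which is valid on $P$.

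It remains to partition the orthant into cones of this kind. Coordinates with $a_j=0$ can be ignored, by adding $e_j$ to the generators of every cone. If the other coefficients all have the same sign, one cone suffices. Otherwise scale the variables so that $a^Tx=\sigma(x)-\tau(x)$.

Triangulate the facets $\sigma=1$ and $\tau=1$ of $\Pi$ without new vertices, and take the cones over the resulting simplices. These cones partition the orthant, and $\sigma-\tau$ does not change sign on any of them. Comparing volumes shows that their number is $\binom{k+k'}k\le\binom np$.

*(ii)* Take $k=p$ and $k'=n-p$, and consider the following $n$-dimensional version of the example in [8]:

$$f(x)=\max\{0,\ \sigma(x)-\tau(x)-1\},\qquad P=\{x\ge0:\ \sigma(x)-\tau(x)\le1,\ \tau(x)\le2n\}.$$

Keeping only the first constraint shows that $S_1=f^*=0$. The projective map

$$\pi(x)=\frac{x}{1+\gamma+\tau(x)}$$

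sends $\{x\ge0:f(x)\le\gamma\}$ into $\Pi$. A generator $d$ with infinite γ-extension satisfies $\sigma(d)\le\tau(d)$. Hence $\tau(d)>0$ and $d/\tau(d)\in\Pi$.

Suppose that a cone passes the test. Every point of $P$ in it is a convex combination of the vertex and of the finite γ-extensions, plus a nonnegative combination of the remaining generators. So its image under $\pi$ lies in the convex hull of $n+1$ fixed points of $\Pi$. Each cone therefore accounts for a volume of at most $1/n!$ in $\pi(P)$.

On the other hand, $\pi(P)$ contains every $y\ge0$ with $\sigma(y)\le1/(1+\gamma)$ and $\tau(y)\le n/(n+1)$. Indeed, the preimage $x=(1+\gamma)y/(1-\tau(y))$ satisfies

$$\tau(x)\le(1+\gamma)n\le2n,\qquad \sigma(x)=\sigma(y)\big(1+\gamma+\tau(x)\big)\le1+\tau(x).$$

Thus the volume of $\pi(P)$ is at least

$$\frac{(1+\gamma)^{-p}\,(1+1/n)^{-(n-p)}}{p!\,(n-p)!}.$$

Dividing by $1/n!$ gives the bound. □

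For $\gamma\le1/n$ the two estimates agree up to a constant factor, and both have order $2^n/\sqrt n$.

## Conclusions

The equivalence between concavity cuts and the surrogate dual has a counterpart for several constraints. The two bounds become NP-hard to compute, but when the level sets are bounded a bound defined by convex feasibility problems lies between them. Without that assumption, increasing the order by one still dominates the surrogate dual. For Lipschitz convex functions and fixed $K$, the strength of the best $K$ surrogate constraints is therefore available, up to any tolerance, in polynomial time.

The method returns a bound and not the multipliers, and Theorem 2 shows that optimal multipliers cannot be found in polynomial time unless P = NP. We have not investigated its practical performance.
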